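# Smoothed Convolutional Rectifier Networks Are Completely Depth Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Shashua showed that ConvNets with ReLU activation and max pooling have incomplete depth efficiency: on a set of weights of positive measure, a deep network can be replaced by a shallow one with a single channel. We ask whether this survives when ReLU and max are smoothed into softplus and log-sum-exp. Matricization rank cannot decide the question, since one smoothed channel already has nearly full rank.

We prove that any amount of smoothing makes depth efficiency complete, and we determine the cost of removing layers. Consider a smoothed network with $\log_2N$ layers of width $r$, evaluated on inputs whose $N$ patches take $M$ values each. For almost all weights, reproducing it to arbitrary accuracy with $k$ fewer layers of logarithms requires a size doubly exponential in $k$. The competing network may have any connectivity and unbounded weights, and may mix softplus, sigmoid, attention, ReLU, max and product operations. If it has $J$ layers of exponentials before its first logarithm, the optimal number of real parameters is asymptotic to $r(N/2^k)M^{2^k}/(J+1)$ in the super-polynomial regime. Analogous results hold with weight sharing. The proofs rest on the Ax–Schanuel theorem and on transseries.

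## 1 Introduction

Generalized tensor decompositions [5] describe a convolutional network (*ConvNet*) through one associative and commutative function $g$, its *activation-pooling operator*. The choice of $g$ affects how often depth is useful. With $g(a,b)=ab$, which gives convolutional arithmetic circuits, depth efficiency is *complete*: almost every weight setting of a deep network yields a function for which a shallow network needs exponential size [6]. With $g(a,b)=\max\{a,b,0\}$, which gives convolutional rectifier networks, an open set of weights yields functions that a single shallow channel realizes [5, claim 10].

The proof of the latter fact uses the property that a maximum ignores its smaller argument entirely. The usual smooth approximation of a maximum does not have this property, and it is still associative and commutative. It is therefore natural to ask: *does incompleteness persist when the maximum is smoothed?*

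We show that it does not, however slight the smoothing. This holds even if the deep network has one channel per layer and shares its weights across locations.

The proof gives much more than a comparison between two ConvNets. Each layer of a smoothed ConvNet takes one logarithm. We compare such a network with arbitrary networks made of exponentials, logarithms and semialgebraic operations, charging nothing for the last of these. An obvious way to save $k$ layers of logarithms is to store, as parameters, a table of all values that the $k$'th layer can take. For competitors that begin with a logarithmic layer, we prove that this table is asymptotically optimal, including the leading constant. Placing $J$ exponential layers first reduces the optimum by a factor of $J+1$. In particular, a network of polynomial size can save at most $\log_2\log_2N+O(1)$ of the $\log_2N$ layers.

As in [5, 6], the lower bounds concern exact realization and approximation to arbitrary accuracy. They show that the best achievable error is positive, but do not estimate it.

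Sec. 2 reviews earlier work. Sec. 3 defines the smoothed decompositions, and sec. 4 defines the networks they are compared with. The results and their proofs are in sec. 5. Sec. 6 discusses their scope.

## 2 Related Work

Complete depth efficiency was proved for convolutional arithmetic circuits by Cohen, Sharir and Shashua [6]. Their paper also has a bound that is doubly exponential in the number of layers removed, and this is the closest precedent for our main result. The competitor there is a truncation of the same architecture, again with product pooling. Incompleteness for rectifier networks is due to [5], and was extended to recurrent networks in [12]. The lower bounds in these works come from matricization rank. Log-sum-exp pooling appears, as the MEX operator, in SimNets [4].

For general architectures, separations go back to [10, 20]. Safran [19] recently separated all adjacent fixed depths of ReLU networks, using specially constructed targets and input distributions. Grillo and Montúfar [11] found open sets of ReLU networks that no shallower network with generic parameters represents. Two recent results concern finite input sets. Krishnan and Mossel [15] give a function on $\{0,1\}^n$, computed at depth $n+1$, whose exact computation by a ReLU network of depth $d$ and width $w$ forces $w^d=\Omega(2^n)$. Ren, Wang and Lee [17] separate logarithmic from constant depth, assuming regular activations and controlled spectral norms.

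Our bound holds for almost every target of logarithmic depth, applies at every smaller depth, leaves the competitor's connectivity and weights unrestricted, and is asymptotically exact. We know of no earlier bound with this combination of properties. On the other hand, [17, 19] exclude approximation to constant error, which we do not.

Several of our tools are borrowed. Classifying functions by their nesting of exponentials and logarithms goes back to Liouville (see [18]). On a finite grid nesting alone is no obstruction, since any value can be stored as a parameter, so the problem becomes one of counting. Counting parameters by transcendence degree, and treating approximation through infinitesimals, are classical in algebraic complexity [3]. The differential forms we use are those of Ax [1]. Comparing transcendence degree with the dimension of a space of exponents is the predimension method of [22, 13]. Our upper bound stores several numbers in one, in the spirit of bit extraction [2]. In neural network theory, Ax's theorem has been applied to interpolation [16], and Schanuel's conjecture to graph networks [14].

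## 3 Smoothed Tensor Decompositions

We adopt the setting of [5]. An input consists of $N=2^L$ patches, with $L\ge2$. Fix $M\ge2$ *templates* $\mathbf x^{(1)},\dots,\mathbf x^{(M)}$. The *grid tensor* of a score function $h$ is
$$\mathcal A(h)_{d_1\dots d_N}=h(\mathbf x^{(d_1)},\dots,\mathbf x^{(d_N)}).$$
The matrix $F\in\mathbb R^{M\times M}$ lists the values of the network's $M$ representation functions on the templates. We assume that $F$ is invertible. Suitable templates exist whenever the representation functions are continuous and linearly independent [5, claim 2].

For a real $\beta>0$ and a positive integer $\kappa$, define
$$g(a,b)=\beta^{-1}\log\left(\kappa+e^{\beta a}+e^{\beta b}\right).\tag{1}$$
The map $a\mapsto\kappa+e^{\beta a}$ turns $g$ into addition, so $g$ is associative and commutative. It differs from $\max\{a,b,0\}$ by at most $\beta^{-1}\log(\kappa+2)$. For $\kappa=1$ it is the log-sum-exp of $a$, $b$ and $0$. For $\kappa=2$ it is softplus activation followed by log-sum-exp pooling.

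The generalized tensor product $\otimes_g$ is the tensor product with $g$ in place of multiplication. The *shallow ConvNet* with $Z$ channels corresponds to the generalized CP decomposition
$$\mathcal A(h^S)=\sum_{z=1}^Z a_z\,(F\mathbf a^{z,1})\otimes_g\cdots\otimes_g(F\mathbf a^{z,N}).$$
Writing $b^z_{i,d}=\exp(\beta(F\mathbf a^{z,i})_d)$ and $c=(N-1)\kappa$, this reads
$$\mathcal A(h^S)_{d_1\dots d_N}=\sum_{z=1}^Z\frac{a_z}{\beta}\log\Big(c+\sum_{i=1}^N b^z_{i,d_i}\Big).\tag{2}$$
Softplus followed by a single global log-sum-exp gives the same expression with $c=N$. The value of $c>0$ will play no role.

The *deep ConvNet* has widths $r_0,\dots,r_{L-1}$, and we put $r_L=1$. It corresponds to the generalized HT decomposition
$$\phi^{0,j,\gamma}=F\mathbf a^{0,j,\gamma},\qquad \phi^{l,j,\gamma}=\sum_{\alpha=1}^{r_{l-1}}a^{l,j,\gamma}_\alpha\,\phi^{l-1,2j-1,\alpha}\otimes_g\phi^{l-1,2j,\alpha},\tag{3}$$
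where $j\in[N/2^l]$, $\gamma\in[r_l]$ and $\mathcal A(h^D)=\phi^{L,1,1}$. In the *shared* case the weights do not depend on $j$, and in the *unshared* case they may. Throughout, $r=\min\{r_0,\dots,r_{L-1}\}$.

## 4 From Networks to Exponentials and Logarithms

Fix a countable field $\mathbb Q_0\subset\mathbb R$ of constants, containing the coordinates of the templates. A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities over $\mathbb Q_0$.

An *exp-log network* has parameters $\mathbf w\in\mathbb R^q$ and $\Delta\ge0$ layers, each either exponential or logarithmic. A layer contains any finite number of units. A unit evaluates a semialgebraic function of $\mathbf w$ and of the units in earlier layers, and then applies $\exp$ or $\log$ according to the type of its layer. We set $\log x=0$ for $x\le0$. The network outputs a tensor $H(\mathbf w)$, each of whose $M^N$ entries is a semialgebraic function of $\mathbf w$ and all the units. It *approximates* a tensor $\mathcal A$ if
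$$\inf_{\mathbf w\in\mathbb R^q}\|H(\mathbf w)-\mathcal A\|=0.$$
We write $L'$ for the number of logarithmic layers. When $L'\ge1$, we write $J$ for the number of layers that precede the first of them.

An ordinary network becomes an exp-log network by running one copy on each grid point, with common parameters. Linear maps, ReLU, max, products, division and layer normalization use no layers at all. A layer of sigmoid, tanh, SiLU or softmax attention uses one exponential layer. A layer of softplus or log-sum-exp uses one layer of each type. By eq. 2, the shallow ConvNet with any representation functions is contained in an exp-log network with
$$q=Z(MN+1),\qquad \Delta=L'=1.\tag{4}$$

We next describe the deep ConvNet in a way that covers the shared and unshared cases together. To each level $l=0,\dots,L$ we attach a set $S_l$ of *states*.

- In the unshared case, a state of level $0$ is a location $j\in[N]$ together with an index $d\in[M]$. A state of level $l$ at location $j$ is a pair $\{t,t'\}$ of states of level $l-1$, at locations $2j-1$ and $2j$.
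- In the shared case, each level is regarded as having one location. The states of level $0$ are the indexes $d\in[M]$. A state of level $l$ is an unordered pair $\{t,t'\}$ of states of level $l-1$, with $t=t'$ allowed.

Let $n_l$ be the number of states per location, and call $T_l=r|S_l|$ the *table size* of level $l$. Then $n_0=M$ and
$$\begin{aligned}&\text{unshared:}&& n_l=M^{2^l},&& T_l=r(N/2^l)\,n_l,\\ &\text{shared:}&& n_l=n_{l-1}(n_{l-1}+1)/2,&& T_l=r\,n_l.\end{aligned}$$
In both cases $T_{l+1}\ge T_l\,n_l/2$. For $l\ge1$ we also have $n_{l+1}\ge2n_l$ and $n_l\ge2\,(M(M+1)/4)^{2^{l-1}}$.

For a state $s$ of level $0$, put $E_s^\gamma=\exp(\beta(F\mathbf a^{0,j,\gamma})_d)$. For a state $s=\{t,t'\}$ of level $l\ge1$, put
$$y_s^\alpha=\log(\kappa+E_t^\alpha+E_{t'}^\alpha),\qquad u_s^\gamma=\sum_{\alpha=1}^{r_{l-1}}(A_s)_{\gamma\alpha}\,y_s^\alpha,\qquad E_s^\gamma=\exp(u_s^\gamma),\tag{5}$$
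the last only for $l<L$. The matrix $A_s$ holds the weights $a_\alpha^{l,j,\gamma}$ at the location of $s$, divided by $\beta$ when $l=L$. By eq. 3, the entries of $\mathcal A(h^D)$ are the numbers $u_s^1$ with $s\in S_L$.

Let $\theta\in\mathbb R^p$ list the $E$'s of level $0$ and the entries of the weight matrices, one matrix per level and location. Since $F$ is invertible, passing from the original weights to $\theta$ is a diffeomorphism onto an open set. It therefore preserves sets of measure zero.

## 5 Capacity Analysis

Sec. 5.1 states the results we take from the literature. Sec. 5.2 shows that the shallow ConvNet is universal and that matricization does not bound its size. Sec. 5.3 and 5.4 establish algebraic properties of the deep ConvNet and of its competitor, respectively. Sec. 5.5 combines them into the lower bound, and sec. 5.6 matches it. Sec. 5.7 treats networks that use softplus alone.

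### 5.1 Preliminaries

**Generic weights.** The structure $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$ is o-minimal [21]. Here *definable* means definable in this structure with constants from $\mathbb Q_0$. We use standard consequences of o-minimality (see [7]). A definable set with empty interior has measure zero. A definable function is $C^1$ outside such a set. Definable closure is a pregeometry, whose independent tuples are those lying in no such set. We call these tuples *generic*. As there are countably many definable sets, almost every $\theta$ is generic.

Fix a generic $\theta$, and extend it to a basis of $\mathbb R$ for definable closure. Every real number has the form $f(\theta,\theta')$, where $f$ is definable and $\theta'$ is a finite tuple of further basis elements. Define $\partial_i$ of this number to be $(\partial f/\partial\theta_i)(\theta,\theta')$. Two definable functions that agree at a generic point agree near it, so this is well defined. We obtain derivations $\partial_1,\dots,\partial_p$ of $\mathbb R$ satisfying
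$$\partial_ie^x=e^x\partial_ix,\qquad \partial_i\theta_j=\mathbb 1[i=j].$$
Let $C$ be their common kernel, and let $B=C(\theta)$. The field $C$ contains $\mathbb Q_0$ and is closed under $\exp$. The coordinates of $\theta$ are algebraically independent over $C$.

**Ax's theorem** [1, theorem 3]. *Let a field of characteristic zero carry derivations $\partial_1,\dots,\partial_p$ with common kernel $C$. Suppose that $x_1,\dots,x_n$ are $\mathbb Q$-linearly independent modulo $C$, and that nonzero $z_1,\dots,z_n$ satisfy $\partial_iz_j=z_j\partial_ix_j$. Then*
$$\operatorname{trdeg}_C C(x,z)\ge n+\operatorname{rank}(\partial_ix_j).$$

Apply this with $z_j=e^{x_j}$, and let $\rho$ be the rank. Choose $p-\rho$ coordinates of $\theta$ whose gradients, together with those of the $x_j$, span $\mathbb R^p$. These coordinates are algebraically independent over $C(x,e^x)$, because an element algebraic over others has its gradient in the span of theirs. Hence $\operatorname{trdeg}_CB(x,e^x)\ge n+p$, that is,
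$$\operatorname{trdeg}_B B(x_1,\dots,x_n,e^{x_1},\dots,e^{x_n})\ge n.\tag{6}$$

**Differentials.** Let $\Omega$ be the real vector space of Kähler differentials of $\mathbb R$ over $B$. The map $d:\mathbb R\to\Omega$ is a derivation that vanishes on $B$. For any family of reals $f_j$, the span of the $df_j$ has dimension $\operatorname{trdeg}_BB((f_j)_j)$. This derivation is purely algebraic, and need not satisfy $de^x=e^xdx$.

**Transseries** [8, 9]. There is an elementary extension $\mathbb T$ of $\mathbb R_{\exp}$ with the following properties. It is an ordered subfield of a Hahn field $\mathbb H$, whose elements are formal series $\sum_{\mathfrak m}c_{\mathfrak m}\mathfrak m$ with real coefficients over an ordered multiplicative group of monomials. For infinitesimal $\varepsilon\in\mathbb T$, the exponential is the formal sum $e^\varepsilon=\sum_n\varepsilon^n/n!$. We write $\mathcal O$ for the ring of *finite* series, those bounded in absolute value by a real number. The constant term is a ring homomorphism $\operatorname{st}:\mathcal O\to\mathbb R$, and $\operatorname{st}e^v=e^{\operatorname{st}v}$ for finite $v\in\mathbb T$.

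### 5.2 Universality and Matricization

We first check that the shallow ConvNet can reproduce the deep one when its size is unrestricted.

**Claim 1.** *With $Z=M^N$ channels, the shallow ConvNet realizes every grid tensor.*

*Proof.* Since $F$ is invertible, the numbers $b_{i,d}$ of a channel in eq. 2 may take any positive values. Suppose that
$$\sum_{d_1,\dots,d_N}\lambda_{d_1\dots d_N}\log\Big(c+\sum_ib_{i,d_i}\Big)=0$$
for all such values. Differentiate once in each of $b_{1,d_1},\dots,b_{N,d_N}$. Only one term survives, and so $\lambda_{d_1\dots d_N}=0$. Single-channel tensors therefore span the tensor space, and $M^N$ of them form a basis. ∎

The lower bounds of [5, 6] arrange a grid tensor as a square matrix of side $M^{N/2}$, with odd modes indexing rows and even modes indexing columns. They rely on each shallow channel having small rank. After smoothing this is false.

**Claim 2.** *A shallow ConvNet with one channel can have matricization rank at least $M^{N/2}-2$.*

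*Proof.* Take $b_{2i-1,d}=b_{2i,d}$, chosen so that the $M^{N/2}$ sums $x_a=\sum_ib_{2i,d_{2i}}$ are distinct. Up to scale, the matrix has entries
$$\log(c+x_a+x_{a'})=\log(c+x_a)+\log(1+x_{a'}/c)-\int_0^\infty(1-e^{-x_a\tau})(1-e^{-x_{a'}\tau})\,\frac{e^{-c\tau}}{\tau}\,d\tau .$$
The integrals form the Gram matrix of linearly independent functions, which is non-singular. The other two terms have rank at most one each. ∎

### 5.3 Independence of Activations

Call the numbers $y_s^\alpha$ of levels $1,\dots,L$ and $u_s^\gamma$ of levels $1,\dots,L-1$ the *exponents* of the deep ConvNet. There are exponentially many of them, all determined by $\theta$. Nonetheless they are independent in the following sense.

**Claim 3.** *Let $\theta$ be generic. The exponents are $\mathbb Q$-linearly independent modulo $C$. Moreover, the entries of the weight matrices, the $y$'s and the $E$'s are algebraically independent over $C$.*

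*Proof.* Order the exponents in blocks: the $y$'s of level 1, the $u$'s of level 1, the $y$'s of level 2, and so on. Suppose that an initial run of blocks is linearly independent modulo $C$. By eq. 5, the field generated over $B$ by these exponents and their exponentials has one generator per exponent, namely $y_s^\alpha$ or $E_s^\gamma$. By eq. 6 these generators are algebraically independent over $B$. Together with $\theta$, they are then algebraically independent over $C$. It remains to show that the next block preserves linear independence.

Suppose the next block consists of $y$'s. Exponentiating an integer relation modulo $C$ shows that a product of integer powers of the quantities $E_t^\alpha$ and $\kappa+E_t^\alpha+E_{t'}^\alpha$ lies in $C$. The $E$'s involved are already known to be algebraically independent over $C$. The factors are thus pairwise non-proportional irreducible polynomials, and unique factorization makes the relation trivial.

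Suppose the next block consists of $u$'s. A relation modulo $C$ is then a polynomial identity in the matrix entries and the $y$'s. The monomial $(A_s)_{\gamma1}y_s^1$ occurs only in $u_s^\gamma$, so $u_s^\gamma$ has coefficient zero. ∎

### 5.4 Approximation

We now turn to the competitor. Its parameters may diverge as the error tends to zero, so the limit need not be an output of the network. We show that limits still obey a bound on transcendence degree.

Call $(K,U)$ a *$q$-pair* if $K\subset\mathbb R$ is a field containing $B$, the set $U\subset\mathbb R$ is a $\mathbb Q$-subspace containing $C$ with $\dim U/C<\infty$, and
$$U\cup e^U\subset K,\qquad \operatorname{trdeg}_BK\le q+\dim U/C.$$
By eq. 6, the transcendence degree of such a field exceeds the least possible value by at most $q$.

**Claim 4.** *Suppose an exp-log network with $q$ parameters and $\Delta$ layers approximates a tensor $\mathcal A$. Then there are $q$-pairs $(K_i,U_i)$, $i=0,\dots,\Delta$, such that:*

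- *$U_0=C$, and $K_\Delta$ contains the entries of $\mathcal A$;*
- *if layer $i$ is exponential, then $U_i\subset K_{i-1}$;*
- *if layer $i$ is logarithmic, then $e^{U_i}\subset K_{i-1}$.*

*Proof.* Approximation is a first-order statement, so it holds in $\mathbb T$. Taking an infinitesimal error gives $\mathbf w\in\mathbb T^q$ with $H(\mathbf w)$ finite and $\operatorname{st}H(\mathbf w)=\mathcal A$. Evaluate the network at this $\mathbf w$.

Let $V_i\subset\mathbb T$ be the $\mathbb Q$-span of $C$, the arguments of the exponential units in layers $1,\dots,i$, and the outputs of the logarithmic units in those layers. Let $\tilde K_i$ be the relative algebraic closure of $C(\mathbf w,V_i,e^{V_i})$ in $\mathbb T$. This field is real closed and contains $\mathbb Q_0$, so it is closed under semialgebraic functions. Consequently $V_i\subset\tilde K_{i-1}$ if layer $i$ is exponential, and $e^{V_i}\subset\tilde K_{i-1}$ if it is logarithmic. The entries of $H(\mathbf w)$ lie in $\tilde K_\Delta$.

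Put $U_i=\operatorname{st}(V_i\cap\mathcal O)$, and let $K_i$ be generated by $\theta$ and the field $\operatorname{st}(\tilde K_i\cap\mathcal O)$. Everything claimed now follows by taking constant terms, except the bound on transcendence degree. To prove that bound, fix $i$ and set
$$m=\dim V_i/(V_i\cap\mathcal O),\qquad n=\dim U_i/C.$$
Suppose that $f_1,\dots,f_\tau\in\tilde K_i\cap\mathcal O$ have constant terms algebraically independent over $C$. It suffices to show that $\tau\le q+n$.

Let $\delta$ be any derivation of $\mathbb R$ vanishing on $C$, and let $\lambda$ be any homomorphism from the monomial group to $(\mathbb R,+)$. Define
$$\partial_{\delta,\lambda}\sum_{\mathfrak m}c_{\mathfrak m}\mathfrak m=\sum_{\mathfrak m}\big(\delta(c_{\mathfrak m})+\lambda(\mathfrak m)c_{\mathfrak m}\big)\mathfrak m.$$
This is a derivation of $\mathbb H$ that vanishes on $C$ and commutes with formal infinite sums. For $f\in\mathbb H$, let $\nabla f$ denote the $\mathbb H$-valued function $(\delta,\lambda)\mapsto\partial_{\delta,\lambda}f$. The map
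$$\nu(v)=e^{-v}\nabla e^v-\nabla v\qquad(v\in\mathbb T)$$
is $\mathbb Q$-linear. It vanishes on $C$, and by the exponential series it vanishes on infinitesimals.

Choose $v_1,\dots,v_m\in V_i$ forming a basis modulo $V_i\cap\mathcal O$. Choose $v_{m+1},\dots,v_{m+n}\in V_i\cap\mathcal O$ whose constant terms form a basis of $U_i/C$. Each element of $V_i$ is a rational combination of these, plus an element of $C$, plus an infinitesimal. Hence $\nu(V_i)$ lies in
$$P=\operatorname{span}_{\mathbb H}\{\nabla w_1,\dots,\nabla w_q,\ \nu(v_1),\dots,\nu(v_{m+n})\}.$$
The elements $f$ with $\nabla f\in P$ form a relatively algebraically closed subfield of $\mathbb H$. This subfield contains $C$ and $\mathbf w$, and for $v\in V_i$ it contains $v$ if and only if it contains $e^v$. By induction over the layers, it contains $\tilde K_i$.

We now exhibit $\tau+m$ independent elements of $P$. Let $\mathfrak m_b$ be the leading monomial of $e^{v_b}$, for $b\le m$. These monomials are multiplicatively independent. Indeed, if $e^v$ has leading monomial $1$, then it lies between two positive reals, and so $v$ is finite. We may therefore choose $\lambda_1,\dots,\lambda_m$ and $\delta_1,\dots,\delta_\tau$ with
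$$\lambda_a(\mathfrak m_b)=\mathbb 1[a=b],\qquad \delta_a(\operatorname{st}f_b)=\mathbb 1[a=b].$$
For finite $f$ we have $\operatorname{st}\partial_{\delta,\lambda}f=\delta(\operatorname{st}f)$. For $f$ with leading term $c\,\mathfrak m$, the ratio $\partial_{\delta,\lambda}f/f$ is finite, with constant term $\delta(c)/c+\lambda(\mathfrak m)$.

Evaluate the functions $\nabla f_b$ ($b\le\tau$) and $e^{-v_b}\nabla e^{v_b}$ ($b\le m$) at the points $(\delta_a,0)$ and $(0,\lambda_a)$. The resulting square matrix has finite entries. Its constant term is block triangular with identity blocks on the diagonal, so it is non-singular. Thus $\tau+m\le\dim P\le q+m+n$. ∎

### 5.5 Depth Efficiency

The following is our main result.

**Claim 5.** *For all weights of the deep ConvNet, shared or unshared, outside a set of measure zero, the following holds. Suppose an exp-log network with $q$ parameters and $\Delta$ layers approximates $\mathcal A(h^D)$, and has $L'=L-k$ logarithmic layers, where $1\le k\le L$. Then*
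$$q\ge\frac{n_k-4}{\Delta+1}.\tag{7}$$
*If $k<L$, then also*
$$q\ge\frac{(1-4/n_k)\,T_k}{J+1+2(\Delta+r)/n_k}.\tag{8}$$

*Proof.* Let $\theta$ be generic. For $l\in[L]$ put
$$Y_l=\operatorname{span}_{\mathbb Q}\{y_s^\alpha:s\in S_l,\ \alpha\le r\}.$$
By claim 3, $\dim Y_l=T_l$ and $Y_l\cap C=0$. Take the $q$-pairs given by claim 4.

We pass through the competitor from its output to its input, descending one level of the deep ConvNet at each logarithmic layer. Let $l(i)$ be $k$ plus the number of logarithmic layers among the first $i$, so that $l(0)=k$ and $l(\Delta)=L$. Define
$$\mu_i=\frac{\dim(Y_{l(i)}\cap U_i)}{T_{l(i)}}.$$
Since $U_0=C$, we have $\mu_0=0$. Part (i) of lemma 1 below gives $\mu_\Delta\ge1-q/n_L$. Parts (ii) and (iii), applied to the pair $(K_{i-1},U_{i-1})$ and the subspace $Y'=Y_{l(i)}\cap U_i$, give
$$\mu_{i-1}\ge\mu_i-\frac q{T_{l(i-1)}}-\begin{cases}0&\text{if layer $i$ is exponential,}\\ 2/n_{l(i-1)}&\text{if layer $i$ is logarithmic.}\end{cases}$$
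Sum these inequalities. Since $\sum_{l\ge k}2/n_l\le4/n_k$, we get
$$1-\frac4{n_k}\le q\left(\frac1{n_L}+\sum_{i=0}^{\Delta-1}\frac1{T_{l(i)}}\right).\tag{9}$$
Each of the $\Delta+1$ terms in parentheses is at most $1/n_k$, which gives eq. 7.

If $k<L$, exactly $J+1$ indexes in the sum have $l(i)=k$. The others have $T_{l(i)}\ge T_kn_k/2$. Also $n_L=T_L/r\ge T_kn_k/(2r)$. This gives eq. 8. ∎

**Lemma 1.** *Let $\theta$ be generic, let $(K,U)$ be a $q$-pair, and let $Y'$ be a $\mathbb Q$-subspace of $Y_l$.*

*(i) If $K$ contains the entries of $\mathcal A(h^D)$, then $\dim(Y_L\cap U)\ge T_L-rq$.*

*(ii) If $Y'\subset K$, then $\dim(Y_l\cap U)\ge\dim Y'-q$.*

*(iii) If $l\ge2$ and $e^{Y'}\subset K$, then*
$$\dim(Y_{l-1}\cap U)\ge\left(\frac{\dim Y'}{T_l}-\frac2{n_{l-1}}\right)T_{l-1}-q.$$

*Proof.* We express the differentials of the activations in a fixed basis, and obtain from the hypothesis a bound on the rank of certain matrices. The three parts then follow by specializing the entries of these matrices.

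*A basis.* Let $X$ be the $\mathbb Q$-span of the exponents. Let $\Omega_0\subset\Omega$ be spanned by $dx$ and $de^x$ for $x\in X$. By claim 3, $\dim_{\mathbb R}\Omega_0=\dim_{\mathbb Q}X$. Define the $\mathbb Q$-linear maps
$$\psi(x)=e^{-x}de^x,\qquad \omega(x)=\psi(x)-dx,$$
and write $\eta_s^\gamma=dE_s^\gamma/E_s^\gamma$. At level $0$ we have $\eta_s^\gamma=0$. For $s=\{t,t'\}$, eq. 5 gives
$$\begin{aligned}\psi(y_s^\alpha)&=\frac{E_t^\alpha\eta_t^\alpha+E_{t'}^\alpha\eta_{t'}^\alpha}{\kappa+E_t^\alpha+E_{t'}^\alpha},\\ dy_s^\alpha&=\psi(y_s^\alpha)-\omega(y_s^\alpha),\\ \eta_s^\gamma&=\omega(u_s^\gamma)+\sum_\alpha(A_s)_{\gamma\alpha}\,dy_s^\alpha,\end{aligned}\tag{10}$$
the last for levels below $L$. By induction over the levels, the forms $\omega(x)$, with $x$ an exponent, span $\Omega_0$. Their number equals its dimension, so they are a basis.

In this basis, the coordinates of the forms in eq. 10 are rational functions over $\mathbb Q$ of the matrix entries and the $E$'s. The coordinates of $\eta_s^\gamma$ involve only $E$'s of levels below that of $s$.

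*A rank bound.* Let $W$ be the span of $dK$, so that $\dim W\le q+\dim U/C$. The space $W+\Omega_0$ contains $dx$ and $de^x$ for all $x\in U+X$. By eq. 6,
$$\dim(W+\Omega_0)\ge\dim U/C+\dim X-\dim(X\cap U).$$
Hence $\dim(W\cap\Omega_0)\le q+\dim(X\cap U)$. On the other hand, $W\cap\Omega_0$ contains the real span of $\omega(X\cap U)$, which has dimension $\dim(X\cap U)$. Let $\pi$ be the quotient map of $\Omega_0$ by this span. Then
$$\dim\pi(W\cap\Omega_0)\le q.\tag{11}$$
The map $\pi$ is the real extension of $X\to X/(X\cap U)$, so it is represented by a matrix with *rational* entries.

*Specialization.* Let $X'\subset X$ be a subspace. Let $\xi:X'\to W\cap\Omega_0$ be a $\mathbb Q$-linear map whose coordinates are rational functions as above. By eq. 11, all minors of order $q+1$ in the matrix of $\pi\circ\xi$ vanish. By claim 3 they vanish identically as rational functions. The rank therefore remains at most $q$ when we substitute arbitrary real values for the matrix entries and the $E$'s, provided denominators stay nonzero. It also remains so when we rescale or pass to a limit. The substituted $E$'s need not be positive or satisfy eq. 5.

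If these operations turn $\xi$ into $\omega\circ\Phi$ for a $\mathbb Q$-linear map $\Phi:X'\to X$, we conclude that
$$\dim(\Phi(X')\cap U)\ge\dim\Phi(X')-q.\tag{12}$$
We will repeatedly use one consequence of eq. 10: setting the $E$'s of level $l-1$ to zero turns $dy$ into $-\omega(y)$ for every $y$ of level $l$.

*Part (i).* Fix $\alpha\le r$, and let $X'$ be spanned by the $y_s^\alpha$ with $s\in S_L$. Define
$$\xi(y_s^\alpha)=du_s^1=\sum_{\alpha'}(A_s)_{1\alpha'}\,dy_s^{\alpha'},$$
which lies in $W\cap\Omega_0$ by hypothesis. Set the output weights to $-\mathbb 1[\alpha'=\alpha]$ and the $E$'s of level $L-1$ to zero. Then $\xi$ becomes $\omega$, and eq. 12 gives $\dim(X'\cap U)\ge n_L-q$. The $r$ spaces $X'$ have direct sum $Y_L$, so summing over $\alpha$ proves (i).

*Part (ii).* Take $X'=Y'$ and $\xi=-d$, and set the $E$'s of level $l-1$ to zero. Again $\xi$ becomes $\omega$, and eq. 12 proves (ii).

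*Part (iii).* Take $X'=Y'$ and $\xi=\psi$. Set the $E$'s of level $l-2$ to zero. Set the matrices of level $l-1$ to $-\zeta$ on the diagonal and zero elsewhere, divide $\xi$ by $\zeta$, and let $\zeta\to\infty$. For $\alpha\le r$ this replaces $\eta_t^\alpha$ by $\omega(y_t^\alpha)$. Thus $\xi$ becomes the restriction to $Y'$ of the map
$$y^\alpha_{\{t,t'\}}\longmapsto\frac{E_t^\alpha\,\omega(y_t^\alpha)+E_{t'}^\alpha\,\omega(y_{t'}^\alpha)}{\kappa+E_t^\alpha+E_{t'}^\alpha}.$$

At each location of level $l-1$, choose one state and call it a *hub*. Call a pair $\{t,t'\}$ *crossing* if it consists of a hub and a non-hub. Set $E_t^\alpha=-(\kappa+1)$ at hubs and $E_t^\alpha=1+\varepsilon$ elsewhere. The denominator above is $\varepsilon$ for crossing pairs. For all other pairs it is $\kappa+2+2\varepsilon$ or $-\kappa-2$. Multiplying by $\varepsilon$ and letting $\varepsilon\to0$ gives $\omega\circ\Phi$, where
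$$\Phi\big(y^\alpha_{\{t,t'\}}\big)=\begin{cases}y_t^\alpha-(\kappa+1)\,y_{t'}^\alpha&\text{if the pair is crossing, with hub $t'$,}\\0&\text{if the pair is not crossing.}\end{cases}$$
Each non-hub belongs to exactly one crossing pair, so the nonzero vectors listed here are linearly independent in $Y_{l-1}$.

Choose a set $I$ of $\dim Y'$ coordinates of $Y_l$ onto which $Y'$ projects bijectively. Then $\dim\Phi(Y')$ is at least the number of crossing coordinates in $I$. Write $n=n_{l-1}$ and $\mu=\dim Y'/T_l\le1$, and choose the hubs independently and uniformly.

- In the unshared case, each pair is crossing with probability $\frac2n(1-\frac1n)$, and $T_l=T_{l-1}n/2$. The expected number of crossing coordinates in $I$ is $\mu(1-\frac1n)T_{l-1}$.
- In the shared case, $T_{l-1}$ coordinates have $t=t'$. Each of the others is crossing with probability $\frac2n$, and $T_l=T_{l-1}(n+1)/2$. The expected number is at least $\big(\mu\frac{n+1}n-\frac2n\big)T_{l-1}$.

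In either case some choice of hubs gives $\dim\Phi(Y')\ge(\mu-2/n)T_{l-1}$. Now eq. 12 proves (iii). ∎

We can now answer the question of sec. 1.

**Claim 6.** *Fix any $\beta>0$ and any widths $r_l\ge1$, and draw the weights of the deep ConvNet from a distribution with a density. With probability 1, a shallow ConvNet that realizes its grid tensor, or approximates it to arbitrary accuracy, has*
$$Z\ge\frac{n_{L-1}-6}{MN+1}.$$
*Here $n_{L-1}=M^{N/2}$ in the unshared case, and $n_{L-1}\ge2(M(M+1)/4)^{N/4}$ in the shared case. The shallow ConvNet may have unshared weights and any representation functions.*

*Proof.* Use eq. 4 in eq. 9, with $k=L-1$ and $n=n_{L-1}$. This gives $1-4/n\le q(2/n^2+1/n)$. Hence
$$Z(MN+1)=q\ge\frac{n(n-4)}{n+2}\ge n-6.\qquad∎$$

Claim 5 also applies well outside the ConvNet architecture. In the unshared case, eq. 7 reads
$$q(\Delta+1)\ge M^{N/2^{L'}}-4\qquad(L'<\log_2N).$$
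Fully connected softplus networks of any fixed depth therefore need $M^{\Omega(N)}$ parameters. Networks without logarithms need $q(\Delta+1)\ge M^N-4$. These include rectifier networks, arithmetic circuits, sigmoid networks and softmax transformers with ReLU or SiLU activation, all at any depth.

### 5.6 Tightness

The factor $J+1$ in eq. 8 cannot be removed. A logarithm that is known approximately can be checked with an exponential, and the discrepancy can carry a further number.

**Claim 7.** *Let all widths equal $r$, and let $1\le k<L$ and $J\ge0$. There is an exp-log network that approximates $\mathcal A(h^D)$ for every weight setting, has $L'=L-k$ logarithmic layers with $J$ layers before the first, and satisfies*
$$\Delta=J+2L'-1,\qquad q\le T_k\left(\frac1{J+1}+\frac{Lr+4}{n_{k-1}}\right).$$

*Proof.* It suffices to obtain all the $E$'s of level $k$, to arbitrary accuracy, from $J$ exponential layers. Eq. 5 then computes the output, continuously in these values, with $2L'-1$ alternating layers of which the first is logarithmic.

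Take as parameters a number $\varepsilon>0$, the $E$'s of level $k-1$, and the matrices of levels $k,\dots,L$. For $s=\{t,t'\}\in S_k$, the number $\exp(y_s^\alpha)=\kappa+E_t^\alpha+E_{t'}^\alpha$ is then available exactly.

Cover $S_k$ by $\lceil|S_k|/(J+1)\rceil$ lists $s_0,\dots,s_J$, with repetitions allowed. For each list and each channel $\alpha$, define
$$w_J^\alpha=E_{s_J}^\alpha,\qquad w_i^\alpha=y_{s_i}^\alpha+\log(1+\varepsilon w_{i+1}^\alpha)\quad(0\le i<J),$$
and take only $w_0^\alpha$ as a parameter. Exponential layer $i+1$ recovers the next number exactly:
$$w_{i+1}^\alpha=\frac1\varepsilon\left(\frac{\exp(w_i^\alpha)}{\exp(y_{s_i}^\alpha)}-1\right).$$
The same layer computes $\exp\big(\sum_\alpha(A_{s_i})_{\gamma\alpha}w_i^\alpha\big)$, which tends to $E_{s_i}^\gamma$ as $\varepsilon\to0$. After $J$ layers we also have $w_J^\alpha=E_{s_J}^\alpha$.

It remains to count parameters. The lists use at most $T_k/(J+1)+r$. Level $k-1$ uses $T_{k-1}\le2T_k/n_{k-1}$. The matrices use at most $LrT_k/n_k$, and $\varepsilon$ uses one. Since $r+1\le2T_k/n_k$ and $n_k\ge n_{k-1}$, the bound follows. ∎

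Now let $N\to\infty$, with all widths equal to $r$, with $k<L$, and with $2^k/\log N\to\infty$. Suppose that $r$ and the permitted number of layers are polynomially bounded in $N$, the latter being at least $J+2L'-1$. Then $n_{k-1}$ is super-polynomial, and the error terms in claims 5 and 7 vanish. For almost all weights, the least possible number of parameters is therefore
$$(1+o(1))\,\frac{T_k}{J+1}.$$
In the unshared case this is $(1+o(1))\,r(N/2^k)M^{2^k}/(J+1)$.

### 5.7 Plain Softplus Networks

The deep decomposition in eq. 3 does not require $g$ to be associative. Taking $g(a,b)=\beta^{-1}\log(1+e^{\beta(a+b)})$ gives, in the unshared case, an ordinary locally connected softplus network with filters of size 2, stride 2 and no biases.

**Claim 8.** *Claims 5 and 7 hold for this network as well.*

*Proof.* In eq. 5, the quantity $\kappa+E_t+E_{t'}$ is replaced by $1+E_tE_{t'}$, where channel indexes are omitted. Claim 7 uses only that this is a polynomial. The proof of claim 5 uses its form in three places.

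First, the polynomials $1+E_tE_{t'}$ and $E_t$ are pairwise non-proportional and irreducible over $C$. This includes $t=t'$, because $C\subset\mathbb R$. So claim 3 holds.

Second, the first line of eq. 10 becomes
$$\psi(y_s)=\frac{E_tE_{t'}(\eta_t+\eta_{t'})}{1+E_tE_{t'}},$$
which still vanishes when the $E$'s of the level below $s$ are set to zero.

Third, in part (iii) of lemma 1, set $E_t=-1$ at hubs and $E_t=1+\varepsilon$ elsewhere. Only crossing pairs have a pole at $\varepsilon=0$, and $\Phi$ maps them to $y_t+y_{t'}$. These vectors are again linearly independent, and the count is unchanged. ∎

## 6 Discussion

The incompleteness found in [5] does not survive smoothing. Operators arbitrarily close to $\max\{a,b,0\}$ give universal ConvNets whose depth efficiency is complete. Moreover, the advantage of depth holds against every architecture built from exponentials, logarithms and semialgebraic operations. Up to the factor $J+1$, the cheapest way for such an architecture to save $k$ layers is to tabulate them.

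The results have two limitations. First, the competitor class excludes other transcendental functions, such as the error function in exact GELU. Second, we do not bound the approximation error away from zero quantitatively. No such bound can be uniform in $\beta$: on the open set of weights constructed in [5, claim 10], the smoothed deep network lies within $O(1/\beta)$ of a single shallow channel. How the error depends on the competitor's size at a fixed $\beta$ is left open.
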